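\documentclass[12pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\sh}{\mathrm{sh}}
\newcommand{\sep}{\mathrm{sep}}
\newcommand{\one}{\mathbf 1}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\title{Shared Response Costs and the Design of Disclosure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\citet{kl2025} show that sharing response costs across markets can turn the best policy on an incumbent's past conduct from no publication into full publication. Their theorem has two markets, uniform setup costs, and two policy instruments, and its proof uses nearly equal markets and rare entry. We remove these restrictions within the same two-type linear Cournot model. Fix two or more markets of any distinct sizes, any prior and discount factor, and any positive, continuously differentiable setup-cost density whose support covers the entrant's possible profits per market. On a nonempty open set of response costs and early markets, full publication maximizes total surplus under shared costs and no disclosure maximizes it under separable costs. Gross of policy costs, these rules are optimal even when the authority can send arbitrary messages to the incumbent and issue arbitrary records of type and conduct. Under two curvature conditions we solve this design problem exactly. Two thresholds select no disclosure, full publication, or a graded audit with publication only after the high grade. With equal markets and uniform setup costs, one explicit inequality decides whether the opposite reversal can occur.
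\end{abstract}

\section{Introduction}
\label{sec:intro}

A public record of how an incumbent met one rival informs the next rival. It also gives a weak incumbent a reason to invest like a strong one. The investment expands output, while the information steers entry away from the incumbents against which entry creates the most surplus. \citet{kl2025} show that the balance can depend on whether the incumbent's responses in different markets use a common resource. Does this dependence survive when markets differ in size, setup costs are not uniform, and the authority can design the record freely?

We use their two-period model, extended to $n$ markets. An incumbent with a privately known response cost decides whether to make a standard investment against an early rival. A later entrant sees what the authority discloses, draws a setup cost, and chooses which markets to enter. The incumbent then invests in those markets, at a cost that is either shared or separable across them. Theorem 1 of Khachatryan and Lukyanov gives an open set of two-market economies with uniform setup costs in which inexpensive full publication is best under shared costs and no publication is best under separable costs. The authority there chooses only a publication probability and the probability of an exact audit. They leave aside other distributions, unrestricted information design, and a general ranking of the technologies.

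Our first result concerns unrestricted design. Suppose that later surplus is concave in the entrant's belief and that the value of reputation is concave in the odds. We verify both properties in several classes of economies. The optimal mechanism, gross of policy costs, then depends on how the surplus from imitation compares with two explicit thresholds (Proposition \ref{prop:design}). Below the lower threshold, nothing is disclosed. Above the upper one, conduct is always published. Between them, the authority runs a noisy audit and publishes conduct only after a high grade, which beats every policy in the original class. The thresholds give a necessary and sufficient condition for a reversal.

The main result is that no market sizes or smooth setup-cost distribution rule out the reversal (Theorem \ref{thm:main}). We fix any distinct market sizes, any positive continuously differentiable density with wide enough support, any prior, and any discount factor. The reversal then holds on an open set of response costs and early markets. It holds among all mechanisms gross of policy costs, and among the original policies net of their costs. Entry need not be rare. The construction uses small type-dependent costs and a sufficiently large early market.

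The last result concerns direction (Theorem \ref{thm:direction}). With equal markets and uniform setup costs, one inequality in the response costs separates two cases. In the first, sharing weakly lowers both thresholds for every prior and early market. In the second, there are early markets at which publication is optimal under \emph{separable} costs and no disclosure is optimal under shared costs. Both cases occur, so the technologies have no general ranking.

\subsection{Related literature}

The closest work is \citet{kl2025}, which builds on the reputation models of \citet{kw1982} and \citet{mr1982} and on the study of disclosure and entry by \citet{hk2000}. We take from it the model, the matched technologies, the payoff formulas, and the equilibrium under publication. We also borrow two devices from its proof: an expansion around small type-dependent costs, and an imitation cost close to the largest one that the separable economy can support. \citet{dk2026} study how exogenous public signals about type weaken reputation building in a chain-store game. Here the signals are chosen to maximize surplus.

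The design argument uses the belief-based method of \citet{kg2011}. \citet{bk2018} combine that method with a multiplier on an effort constraint, as we do. \citet{ds2024} express one type's payoff by weighting posteriors with that type's probability, which is how we write the imitation constraint. \citet{ss2026} design ratings that motivate effort. Our treatment of menus adapts the equivalence between screening and public experiments of \citet{kmzl2017}. The gap between the social and private value of entry, which matters for nonuniform distributions, is familiar from \citet{mw1986}. Our contribution is the explicit solution in this model and the resulting comparison of technologies.

Section \ref{sec:model} sets out the model, and Sections \ref{sec:entry} and \ref{sec:reputation} derive entry and reputational incentives. Section \ref{sec:policy} contains the policy results and Section \ref{sec:limits} their limits. The appendices verify the curvature conditions, allow menus of records, and treat two-market economies whose entry scales change with beliefs.

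\section{The model}
\label{sec:model}

The incumbent privately knows its persistent type $\theta\in\{H,L\}$. The prior probability of $H$ is $\mu\in(0,1)$. Later profit and later surplus are discounted by $\delta\in(0,1]$.

\subsection{The later markets}

There are $n\geq2$ markets, $N=\{1,\dots,n\}$, with sizes $A_1\geq\dots\geq A_n>0$. Inverse demand in market $i$ is $c_0+A_i-q_{Ii}-q_{Ei}$, and both firms have base marginal cost $c_0$. After the early episode, the entrant privately and independently draws a setup cost $z$ per market. Its distribution $F$ lives on $(0,Z)$, where $Z\leq\infty$, and has a positive, continuously differentiable density $f$ there.

The entrant chooses $S\subseteq N$ and pays $|S|z$. In each entered market the incumbent then chooses an observable cost reduction $x_i\in[0,c_0]$, and the firms compete in quantities. The other markets remain monopolies without investment. The two technologies are
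\begin{equation}
 C^{\sh}_\theta=\frac\chi2\sum_{i\in S}x_i^2+\frac{\gamma_\theta}2\Bigl(\sum_{i\in S}x_i\Bigr)^2,
 \qquad
 C^{\sep}_\theta=\frac{\chi+\gamma_\theta}2\sum_{i\in S}x_i^2,
\end{equation}
with $d=\chi-8/9>0$ and $0<\gamma_H<\gamma_L$. They coincide on a single market. Write $\varepsilon=\gamma_L-\gamma_H$.

\subsection{The early market}

In an early Cournot duopoly of size $A_P$, the incumbent either abstains or responds. A response lowers its marginal cost by $y$, with $0<y<\min\{A_P,c_0\}$, and costs $(\chi+\gamma_\theta)y^2/2$. The early rival sees the action before choosing its quantity. The response changes the incumbent's current profit and current total surplus by
\[
 g_\theta=\frac{4A_Py}9-\frac{d+\gamma_\theta}2y^2,\qquad h_\theta=g_\theta+\frac{y^2}6,
\]
respectively. We assume $g_H>0>g_L$ and call $\kappa=-g_L$ the imitation cost. An early market can be described by $(y,\kappa)$, since
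\begin{equation}
 A_P=\frac94\left[\frac{(d+\gamma_L)y}2-\frac\kappa y\right],\qquad
 g_H=\frac{\varepsilon y^2}2-\kappa,\qquad h_L=\frac{y^2}6-\kappa.
 \label{eq:early}
\end{equation}
The requirement $y<A_P$ becomes
\begin{equation}
 (d+\gamma_L-8/9)\,y^2>2\kappa.
 \label{eq:feasible}
\end{equation}

\subsection{Disclosure policies}

An authority commits to a policy before the type is drawn. It maximizes consumer surplus plus all profits, net of investment and setup costs. The entrant learns about the incumbent only through this policy. The solution concept is perfect Bayesian equilibrium.

A \emph{simple policy} $(\alpha,\tau)$ is one of those considered by \citet{kl2025}. With probability $\alpha$, an audit publicly reveals the type before the early action. Otherwise the action is published with probability $\tau$. The policy costs $a\alpha+(1-\alpha)c\tau$, where $a,c\geq0$. \emph{Full publication} is $(0,1)$ and \emph{no disclosure} is $(0,0)$.

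In a \emph{mechanism}, the authority observes the type and sends the incumbent a random private message that may depend on it. It then observes the action and issues a random public record that may depend on the type, the message, and the action. Messages and records take values in arbitrary standard Borel spaces, and there are no transfers. Because the record can repeat the message, mechanisms include announcements made before conduct. They thus include all simple policies, as well as noisy or selective audits, delayed audits, and edited records.

An \emph{outcome} consists of the two types' response probabilities and the joint distribution of type, setup cost, and entered set. A policy is \emph{optimal among all mechanisms} if its outcome maximizes surplus, gross of policy costs, over all equilibria of all mechanisms. The policies that we show to be optimal each have a single equilibrium outcome.

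\section{Responses and entry in many markets}
\label{sec:entry}

\subsection{The incumbent's response}

Given $S$ and $\theta$, let $B_\theta(S)$ be the entrant's operating profit. Relative to monopoly, let $\ell_\theta(S)$ be the incumbent's loss and $\omega_\theta(S)$ the gain in total surplus before setup costs. The next lemma is the $n$-market form of the corresponding formulas in \citet{kl2025}.

\begin{lemma}
\label{lem:response}
Consider the candidate responses
\begin{equation}
 x^{\sh}_{\theta i}=\frac4{9d}\Bigl(A_i-\frac{\gamma_\theta}{d+|S|\gamma_\theta}\sum_{k\in S}A_k\Bigr),
 \qquad x^{\sep}_{\theta i}=\frac{4A_i}{9(d+\gamma_\theta)}.
 \label{eq:response}
\end{equation}
If a candidate is interior, meaning $0<x_{\theta i}<\min\{A_i,c_0\}$ for all $i\in S$, it is the unique optimal response, and
\begin{equation}
\begin{gathered}
 B_\theta(S)=\sum_{i\in S}\frac{(A_i-x_{\theta i})^2}9,\qquad
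 \ell_\theta(S)=\sum_{i\in S}\Bigl(\frac{5A_i^2}{36}-\frac{2A_ix_{\theta i}}9\Bigr),\\
 \omega_\theta(S)=\sum_{i\in S}\Bigl(\frac{5A_i^2}{72}+\frac{2A_ix_{\theta i}}9+\frac{x_{\theta i}^2}6\Bigr).
\end{gathered}
\label{eq:payoffs}
\end{equation}
\end{lemma}

\begin{proof}
The incumbent earns $(A_i+2x_i)^2/9$ in market $i$ for $x_i\leq A_i$ and $(A_i+x_i)^2/4$ beyond that point, where the slope jumps down. Both second derivatives are below $\chi$, so its objective is strictly concave. The first-order conditions give \eqref{eq:response}. Multiplying them by $x_i$ and summing shows that the response cost is $\sum_i(2A_ix_i+4x_i^2)/9$. Consumer surplus is $(2A_i+x_i)^2/18$, and the entrant earns $(A_i-x_i)^2/9$. Comparison with monopoly profit $A_i^2/4$ and monopoly surplus $3A_i^2/8$ gives \eqref{eq:payoffs}.
\end{proof}

Once responses are interior, raising $c_0$ changes no payoff. Whenever we take $y$ large, we raise $c_0$ above it. Type $H$ invests more in every entered market, and $\omega_\theta(S)+B_\theta(S)=\sum_{i\in S}(13A_i^2/72+5x_{\theta i}^2/18)$. Hence, for nonempty $S$,
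\begin{equation}
 \omega_H(S)-\omega_L(S)>B_L(S)-B_H(S)>0.
 \label{eq:order}
\end{equation}

\subsection{The entrant's decision}

We consider three patterns of entry. Each divides the markets into blocks $j$ of size $n_j$, with values $\beta_{\theta j}$, $\ell_{\theta j}$, and $\omega_{\theta j}$ per market.
\begin{enumerate}[label=(\alph*)]
\item \emph{Independent entry.} Costs are separable. Each market is a block, and its values are the single-market values of $B_\theta$, $\ell_\theta$, and $\omega_\theta$.
\item \emph{Nested entry.} Costs are shared. For both types, $S_k=\{1,\dots,k\}$ is the unique maximizer of $B_\theta$ among sets of size $k$, and $B_\theta(S_k)-B_\theta(S_{k-1})$ strictly decreases in $k$. Market $k$ is a block, and its values are the increments from $S_{k-1}$ to $S_k$.
\item \emph{Joint entry.} Costs are shared. For both types, $B_\theta(N)/n>B_\theta(S)/|S|$ for every other nonempty $S$. There is one block, and its values are those of $N$ divided by $n$.
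\end{enumerate}

\begin{assumption}
\label{ass:blocks}
Responses are interior for both types and all nonempty sets. One of the three patterns applies, and every block has $0<\beta_{Hj}<\beta_{Lj}<Z$ and $\ell_{Hj},\ell_{Lj}>0$.
\end{assumption}

At belief $p=\Pr(H)$, put
\[
 t_j=\beta_{Lj}-\beta_{Hj},\quad s_j=\omega_{Hj}-\omega_{Lj},\quad
 \beta_j(p)=\beta_{Lj}-pt_j,\quad \omega_j(p)=\omega_{Lj}+ps_j.
\]
The inequalities in (b) and (c) are preserved by averaging over types. In all three patterns, therefore, the entrant enters block $j$ exactly when $z<\beta_j(p)$, apart from ties of probability zero. The incumbent's expected loss and expected later surplus are
\[
 \Lambda_\theta(p)=\sum_jn_j\ell_{\theta j}F(\beta_j(p)),\qquad
 W(p)=\sum_jn_j\int_0^{\beta_j(p)}[\omega_j(p)-z]\,\dd F(z).
\]
Both $\Lambda_H$ and $\Lambda_L$ strictly decrease. The low type's value of reputation is $D(p)=\Lambda_L(0)-\Lambda_L(p)$. With $f_j=f(\beta_j(p))$ and $f_j'=f'(\beta_j(p))$, differentiation gives
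\begin{align}
 D'(p)&=\sum_jn_j\ell_{Lj}t_jf_j>0,\qquad D''(p)=-\sum_jn_j\ell_{Lj}t_j^2f_j',\label{eq:D}\\
 W''(p)&=-\sum_jn_jt_j^2\left[\Bigl(1+\frac{2s_j}{t_j}\Bigr)f_j-\bigl(\omega_j(p)-\beta_j(p)\bigr)f_j'\right].\label{eq:W}
\end{align}

Call a block \emph{proportional} if its values are those of a market of size $A$ in which type $\theta$ invests $r_\theta A$. Independent blocks, the first nested block, and the joint block with equal markets are proportional. For such a block,
\begin{equation}
\begin{gathered}
 \beta_\theta=\frac{(1-r_\theta)^2}9A^2,\qquad
 \ell_\theta=\frac{5-8r_\theta}{36}A^2,\qquad
 \omega_\theta=\frac{5+16r_\theta+12r_\theta^2}{72}A^2,\\
 t=\frac{(r_H-r_L)(2-r_H-r_L)}9A^2,\qquad
 \frac st=\frac{4+3(r_H+r_L)}{4-2(r_H+r_L)}.
\end{gathered}
\label{eq:proportional}
\end{equation}
Assumption \ref{ass:blocks} then implies $0<r_L<r_H<5/8$.

\section{Reputation and incentives}
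\label{sec:reputation}

\subsection{The value of reputation}

A technology is \emph{regular} if Assumption \ref{ass:blocks} holds and
\begin{equation}
 W''(p)<0,\qquad (1-p)D''(p)<2D'(p)\qquad\text{for all }p\in[0,1].
 \label{eq:regular}
\end{equation}
The first inequality says that information about type lowers later surplus. The second makes $D$ concave in the odds $p/(1-p)$, because its derivative with respect to the odds is $(1-p)^2D'(p)$. The next two lemmas, proved in Appendix \ref{app:regular}, give conditions on primitives.

\begin{lemma}
\label{lem:regular}
A technology satisfying Assumption \ref{ass:blocks} is regular in each of these cases:
\begin{enumerate}[label=(\roman*)]
\item costs are separable or markets are equal, and $-2\leq zf'(z)/f(z)\leq2/11$ on $(0,Z)$;
\item there are two markets and setup costs are uniform.
\end{enumerate}
\end{lemma}

For other densities, take $r\in(0,1/2)$, put $z_k=(1-r)^2A_k^2/9$, and consider the condition
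\begin{equation}
 (4r^2+32r-3)\,\frac{z_kf'(z_k)}{f(z_k)}<8(1-r)(3+2r),\qquad k=1,\dots,n.
 \label{eq:local}
\end{equation}
It holds for every $r$ when $F$ is uniform. It holds for \emph{every} $F$ at
\begin{equation}
 r^*=\frac{\sqrt{67}-8}2\approx0.093,
 \label{eq:rstar}
\end{equation}
where the left side vanishes. At this investment rate the social and private values of entry coincide, whatever the market size. The slope of the density then drops out of \eqref{eq:W}.

\begin{lemma}
\label{lem:local}
Let $c_0>A_1>\dots>A_n$ and $Z\geq A_1^2/9$, and let $r\in(0,1/2)$ satisfy \eqref{eq:local}. For all $(d,\gamma_H,\gamma_L)$ close enough to $(4/(9r),0,0)$ with $0<\gamma_H<\gamma_L$, both technologies are regular, and within each the intervals $[\beta_{Hk},\beta_{Lk}]$ are disjoint. As the parameters approach that point, $W''=O(\varepsilon^2)$ and $-\Lambda_\theta'/\varepsilon\to v$ for both types, uniformly in $p$, where
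\begin{equation}
\begin{gathered}
 v=\frac{r^2(1-r)(5-8r)}{72}\sum_kf(z_k)A_k^2m_k,\\
 m_k^{\sep}=A_k^2,\qquad m_k^{\sh}=A_k^2+2A_k\sum_{i<k}A_i.
\end{gathered}
\label{eq:v}
\end{equation}
\end{lemma}

In this limit, sharing multiplies the value of reputation by
\begin{equation}
 \mathcal R=\frac{v_{\sh}}{v_{\sep}}
 =1+\frac{2\sum_kf(z_k)A_k^3\sum_{i<k}A_i}{\sum_kf(z_k)A_k^4}>1.
 \label{eq:R}
\end{equation}
Each additional market dilutes a weak incumbent's response in the markets already entered by more than it dilutes a strong incumbent's. Every entry margin after the first is therefore more sensitive to beliefs.

\subsection{Imitation}

An early market is \emph{admissible} if $0<y<\min\{A_P,c_0\}$, $\kappa>0$, and, under each technology being considered,
\begin{equation}
 g_H>\delta[\Lambda_H(0)-\Lambda_H(1)].
 \label{eq:dominance}
\end{equation}
This is the uniqueness condition of \citet{kl2025}. The following lemma extends their Proposition 1 to all values of $\kappa$.

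\begin{lemma}
\label{lem:equilibrium}
Let $\Lambda_H$ and $\Lambda_L$ be continuous and strictly decreasing, and let the early market be admissible. Suppose the public belief before conduct is $\pi\in(0,1)$ and the action is published with probability $\tau$. There is a unique equilibrium outcome, and $H$ responds in it. Type $L$ abstains if $\tau\delta D(1)\leq\kappa$ and responds if $\tau\delta D(\pi)\geq\kappa$. Otherwise it mixes, and the belief $p$ after a published response solves $\tau\delta D(p)=\kappa$.
\end{lemma}

\begin{proof}
By \eqref{eq:dominance}, $H$ responds under any beliefs. The case $\tau=0$ is immediate. Let $\tau>0$, and let $L$ respond with probability $\rho$. Its gain from responding is at most
\[
 \tau\delta D\left(\frac\pi{\pi+(1-\pi)\rho}\right)-\kappa.
\]
Equality holds when a published abstention gives belief zero. Bayes' rule requires this belief if $\rho<1$ and permits it if $\rho=1$. Thus $\rho=0$ is an equilibrium exactly when the expression is nonpositive there, an interior $\rho$ when it is zero, and $\rho=1$ when it is nonnegative. The expression is continuous and strictly decreasing in $\rho$, so exactly one $\rho$ qualifies.
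\end{proof}

A general mechanism can do much more than publish an action. It cannot, however, punish abstention more severely than by exposing the low type.

\begin{lemma}
\label{lem:bound}
Maintain Assumption \ref{ass:blocks}. In any equilibrium of any mechanism, let $P$ be the entrant's posterior, and let $\sigma$ be the probability of a response conditional on type $L$ and the record. Then
\begin{equation}
 \E P=\mu,\qquad \E\bigl[(1-P)\sigma\{\delta D(P)-\kappa\}\bigr]\geq0.
 \label{eq:constraints}
\end{equation}
Up to a constant common to all policies, surplus is at most
\begin{equation}
 \E\bigl[\delta W(P)+h_L(1-P)\sigma\bigr],
 \label{eq:objective}
\end{equation}
with equality if and only if $H$ responds with probability one.
\end{lemma}

\begin{proof}
Bayes' rule gives $\E P=\mu$. After any message, $L$ can abstain and lose at most $\delta\Lambda_L(0)$. Whenever it responds, its conditional expectation of $\delta D(P)-\kappa$ must therefore be nonnegative. Given the record, the probability that the incumbent is $L$ and has responded is $(1-P)\sigma$. Averaging over messages gives the inequality. Surplus equals \eqref{eq:objective} plus $h_H\Pr(H\text{ and response})$. Since $h_H>0$, this last term is at most the constant $\mu h_H$, with equality exactly when $H$ always responds.
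\end{proof}

\section{Disclosure design and welfare}
\label{sec:policy}

\subsection{The optimal mechanism}

Consider a regular technology. If $\delta D(\mu)<\kappa<\delta D(1)$, let $\hat p\in(\mu,1)$ solve $\delta D(\hat p)=\kappa$. This is the reputation that just pays for imitation. For $q\in[0,\hat p]$, define
\begin{equation}
 \psi(q)=\frac{\delta\,[W(q)+(\hat p-q)W'(q)-W(\hat p)]}{1-\hat p},\qquad
 \underline h=\psi(\mu),\qquad \overline h=\psi(0).
 \label{eq:thresholds}
\end{equation}
We have $\psi(\hat p)=0$ and $\psi'(q)=\delta(\hat p-q)W''(q)/(1-\hat p)<0$ for $q<\hat p$. Hence $0<\underline h<\overline h$. Set both thresholds to zero if $\kappa\leq\delta D(\mu)$, and both to $+\infty$ if $\kappa\geq\delta D(1)$.

For $0<q<\mu<\hat p<1$, a \emph{graded audit} publicly assigns a high or low grade before conduct. With $w=(\mu-q)/(\hat p-q)$, type $H$ receives the high grade with probability $w\hat p/\mu$, and type $L$ with probability $w(1-\hat p)/(1-\mu)$. The grades give beliefs $\hat p$ and $q$. The action is published after the high grade and withheld after the low grade.

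\begin{proposition}
\label{prop:design}
Let the technology be regular, the early market admissible, and $h_L>0$. The following policy is optimal among all mechanisms:
\begin{enumerate}[label=(\roman*)]
\item no disclosure, if $h_L\leq\underline h$;
\item the graded audit with $\psi(q)=h_L$, if $\underline h<h_L<\overline h$;
\item full publication, if $h_L\geq\overline h$.
\end{enumerate}
The optimal outcome is unique. No disclosure is optimal only in case (i), and full publication only in case (iii). If instead $h_L\leq0$, no disclosure is optimal.
\end{proposition}

\begin{proof}
We maximize \eqref{eq:objective} subject to \eqref{eq:constraints}. Strict concavity gives $\E W(P)\leq W(\mu)$, with equality only if $P=\mu$. This settles $h_L\leq0$. If $\kappa\geq\delta D(1)$, the constraint forces $(1-P)\sigma=0$. No disclosure then gives the unique optimum, whereas full publication reveals the type. If $\kappa\leq\delta D(\mu)$, full publication gives $P=\mu$ and $\sigma=1$ by Lemma \ref{lem:equilibrium}. Only this outcome maximizes both terms of the objective.

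Now let $\mu<\hat p<1$. Concavity of $D$ in the odds gives the tangent inequality
\[
 (1-p)[D(p)-D(\hat p)]\leq(1-\hat p)D'(\hat p)(p-\hat p),\qquad p\in[0,1].
\]
The incentive constraint therefore implies
\begin{equation}
 \E[\sigma(P-\hat p)]\geq0.
 \label{eq:linear}
\end{equation}

Put $h=\max\{h_L,\underline h\}$. Let $q=0$ if $h\geq\overline h$, and otherwise let $q\in(0,\mu]$ solve $\psi(q)=h$. Let $\mathcal L$ be the affine function with
\[
 \mathcal L(q)=\delta W(q),\qquad \mathcal L(\hat p)=\delta W(\hat p)+h(1-\hat p).
\]
Its slope is $\delta W'(q)+(1-\hat p)[h-\psi(q)]/(\hat p-q)$. If $q>0$, it is tangent to $\delta W$ at $q$. If $q=0$, it is at least as steep as the tangent. In either case $\delta W\leq\mathcal L$ on $[0,1]$, with equality only at $q$.

The function $\phi(p)=\delta W(p)+h(1-p)-\mathcal L(p)$ is strictly concave, and $\phi(q)>0=\phi(\hat p)$. Hence $\lambda=-\phi'(\hat p)$ is positive, and $\phi(p)+\lambda(p-\hat p)\leq0$ with equality only at $\hat p$. By \eqref{eq:linear} and $\E\mathcal L(P)=\mathcal L(\mu)$, the objective is at most
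\begin{multline*}
 \E\bigl[\delta W(P)+\sigma\{h(1-P)+\lambda(P-\hat p)\}\bigr]\\
 =\mathcal L(\mu)+\E\bigl[(1-\sigma)\{\delta W(P)-\mathcal L(P)\}+\sigma\{\phi(P)+\lambda(P-\hat p)\}\bigr]
 \leq\mathcal L(\mu).
\end{multline*}
Equality requires $(P,\sigma)\in\{(q,0),(\hat p,1)\}$ almost surely. The condition $\E P=\mu$ then fixes the distribution of $(P,\sigma)$, and hence the outcome.

In case (i), $q=\mu$, so $P=\mu$ and $\sigma=0$. No disclosure attains $\mathcal L(\mu)=\delta W(\mu)$. In the other cases $h=h_L$, and the two-point distribution attains the bound. In case (ii), Lemma \ref{lem:equilibrium} shows that $L$ responds after the high grade and abstains after the low grade, which gives this distribution. In case (iii), it shows that full publication gives belief $\hat p$ after a response and belief $0=q$ after abstention. The three cases have different values of $q$, which proves the claims of necessity.
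\end{proof}

With uniform setup costs, $D$ is linear and $W''$ is a constant $-2\eta$. For $\mu<\hat p<1$,
\begin{equation}
 \underline h=\frac{\delta\eta(\hat p-\mu)^2}{1-\hat p},\qquad
 \overline h=\frac{\delta\eta\hat p^2}{1-\hat p}.
 \label{eq:uniform}
\end{equation}
In the separable economy, \citet[Proposition 3]{kl2025} find that free full publication beats no publication when $h_L>\delta\eta\hat p(\hat p-\mu)/(1-\hat p)$. That threshold is the geometric mean of ours. Near it, the graded audit is strictly better than both rules. Optimality among simple policies therefore does not imply optimality among all mechanisms.

\subsection{Costly publication and audits}

Let $\Delta(\tau)$ be the gross gain from the simple policy $(0,\tau)$ over no disclosure, and write $\Delta=\Delta(1)$. Regularity makes the best simple policy all or nothing, without uniformity.

\begin{proposition}
\label{prop:simple}
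Let the technology be regular, the early market admissible, and $\kappa>\delta D(\mu)$. For every $a\geq0$, the unique best simple policy net of costs is full publication if $c<\Delta$ and no disclosure if $c>\Delta$. If $c=\Delta$, exactly these two policies are best.
\end{proposition}

\begin{proof}
For $\tau>0$, let $p=p(\tau)\in(\mu,1]$ be the belief after a published response. A response occurs with probability $\mu/p$, so
\begin{equation}
 \Delta(\tau)=\mu h_L\frac{1-p}p+\delta\tau J(p),\qquad
 J(p)=W(0)-W(\mu)+\mu\frac{W(p)-W(0)}p.
 \label{eq:gain}
\end{equation}
Strict concavity makes $J$ strictly decreasing, and $J(\mu)=0$. After an exact audit only $H$ responds, so the audit gains $\delta J(1)<0$. Net welfare is affine in $\alpha$, and every best policy therefore has $\alpha=0$.

If $h_L\leq0$ or $\kappa\geq\delta D(1)$, then $\Delta(\tau)<0$ for all $\tau>0$, and the claim follows. Otherwise, either $p=1$ or $\tau\delta D(p)=\kappa$. In both cases
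\[
 \frac{\Delta(\tau)}\tau=\frac{\delta\mu h_L}\kappa\,\frac{(1-p)D(p)}p+\delta J(p).
\]
Since $D$ is concave in the odds and $D(0)=0$, the first term is nonincreasing in $p$. The second strictly decreases. For $0<\tau<1$ we have $p(\tau)>p(1)$, and hence $\Delta(\tau)-c\tau<\tau(\Delta-c)\leq\max\{0,\Delta-c\}$.
\end{proof}

\subsection{Comparing the technologies}

Say that a technology \emph{calls for publication} if, among all mechanisms, full publication is optimal and no disclosure is not. It \emph{calls for silence} if the reverse is true. A \emph{direct reversal} means that shared costs call for publication and separable costs for silence. An \emph{opposite reversal} exchanges the technologies. When both are regular and the early market is admissible, Proposition \ref{prop:design} shows that a direct reversal occurs if and only if
\begin{equation}
 h_L>0\qquad\text{and}\qquad \overline h_{\sh}\leq h_L\leq\underline h_{\sep}.
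 \label{eq:criterion}
\end{equation}
For large early markets, the direction depends only on which technology has the larger $D(1)$.

\begin{proposition}
\label{prop:compare}
Fix $\mu$, $\delta$, and later-market primitives at which both technologies are regular and $d+\gamma_L>8/9$. Label the technologies $+$ and $-$, and suppose $D_+(1)>D_-(1)$. Take any $\overline\kappa\in(\delta D_-(1),\delta D_+(1))$. For every sufficiently large $y$:
\begin{enumerate}[label=(\roman*)]
\item there is a positive $\underline\kappa<\delta D_-(1)$ such that every $\kappa\in(\underline\kappa,\overline\kappa]$ gives an admissible early market with $\overline h_+<h_L<\underline h_-$;
\item at no admissible $\kappa$ does technology $-$ call for publication while technology $+$ calls for silence.
\end{enumerate}
\end{proposition}

\begin{proof}
Given $\kappa$, the thresholds do not depend on $y$. For $\kappa\leq\overline\kappa$, the belief $\hat p_+$ is bounded away from one, so $\overline h_+$ is bounded. By \eqref{eq:early}, every sufficiently large $y$ satisfies \eqref{eq:feasible}, \eqref{eq:dominance}, and $h_L>\overline h_+$ for all $\kappa\in(0,\overline\kappa]$. Fix such a $y$.

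As $\kappa$ rises to $\delta D_-(1)$, the belief $\hat p_-$ tends to one. The numerator of $\underline h_-$ has a positive limit by strict concavity, so $\underline h_-\to\infty$. From that point on, $\underline h_-=\infty$. Since $h_L<y^2/6$, part (i) follows. For (ii), technology $+$ calls for publication when $\kappa\leq\overline\kappa$, and no disclosure is optimal under technology $-$ when $\kappa>\overline\kappa$.
\end{proof}

\begin{corollary}
\label{cor:open}
Under the hypotheses of Proposition \ref{prop:compare}, there is an early market such that the following hold on a neighborhood of the resulting primitives, with $F$ fixed. Both technologies are regular, the early market is admissible, $\overline h_+<h_L<\underline h_-$, and $\kappa>\delta D_\pm(\mu)$. If $D_+(\mu)<D_-(1)$, one can also require $\kappa<\delta D_\pm(1)$.
\end{corollary}

\begin{proof}
Choose $\overline\kappa>\delta D_+(\mu)$ and take $\kappa=\overline\kappa$. For the last claim, take $\kappa$ just below $\delta D_-(1)$ instead. In either case $\kappa$ differs from $\delta D_\pm(\mu)$ and $\delta D_\pm(1)$, so each threshold is locally either continuous or identically infinite. All the required conditions are strict inequalities between quantities that are jointly continuous in the primitives and in $p\in[0,1]$. They therefore hold on a neighborhood.
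\end{proof}

\subsection{The reversal for general markets and setup costs}

\begin{theorem}
\label{thm:main}
Fix any $n\geq2$, sizes $A_1>\dots>A_n>0$, prior $\mu\in(0,1)$, and discount factor $\delta\in(0,1]$. Fix any setup-cost distribution with a positive, continuously differentiable density on $(0,Z)$, where $A_1^2/9\leq Z\leq\infty$. There is a nonempty open set of the remaining primitives $(\chi,\gamma_H,\gamma_L,A_P,y,c_0)$ on which both technologies are regular, the early market is admissible, and:
\begin{enumerate}[label=(\roman*)]
\item Among all mechanisms, gross of policy costs, full publication is optimal under shared costs and no disclosure is optimal under separable costs. Each optimal outcome is unique. This remains true if the entrant, knowing its setup cost, may choose privately from a menu of records.
\item Among simple policies, net of costs and for every $a\geq0$, no disclosure is uniquely best under separable costs for all $c\geq0$. Under shared costs $\Delta_{\sh}>0$. Full publication is uniquely best for $c<\Delta_{\sh}$, no disclosure is uniquely best for $c>\Delta_{\sh}$, and exactly these two are best at equality.
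\end{enumerate}
Let $\mathcal R$ be given by \eqref{eq:R} for any $r\in(0,1/2)$ satisfying \eqref{eq:local}, for instance $r^*$. If $\mu<1/\mathcal R$, the set can be chosen so that $\delta D(\mu)<\kappa<\delta D(1)$ under both technologies. Full publication then induces partial imitation in both.
\end{theorem}

\begin{proof}
Take $r\in(0,1/2)$ satisfying \eqref{eq:local}, which is possible by \eqref{eq:rstar}. As $(d,\gamma_H,\gamma_L)$ approaches $(4/(9r),0,0)$, Lemma \ref{lem:local} gives regularity, disjoint cutoff intervals, and
\[
 \frac{D_{\sh}(1)}{D_{\sep}(1)}\longrightarrow\mathcal R>1,\qquad
 \frac{D_{\sh}(\mu)}{D_{\sep}(1)}\longrightarrow\mu\mathcal R.
\]
Also $d>8/9$ near the limit, because $r<1/2$. Fix cost parameters close enough to the limit, and apply Corollary \ref{cor:open} with shared costs as technology $+$. This gives an open set on which $\overline h_{\sh}<h_L<\underline h_{\sep}$ and $\kappa>\delta D(\mu)$ under both technologies. When $\mu\mathcal R<1$, it also gives the additional inequalities. Shrink the set so that the cutoff intervals remain disjoint.

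Propositions \ref{prop:design} and \ref{prop:menus} now give (i), and in particular $\Delta_{\sh}>0>\Delta_{\sep}$. Proposition \ref{prop:simple} gives (ii).
\end{proof}

With two markets and uniform costs, $\mathcal R=1+2A_1A_2^3/(A_1^4+A_2^4)<2$. The policy conclusions of \citet[Theorem 1]{kl2025}, with their equilibrium conditions, thus hold for every $\mu\leq1/2$ and every ratio $A_2/A_1\in(0,1)$. The probability of entry is close to $F(z_1)$. For a uniform distribution with $Z=A_1^2/9$ and $r=r^*$, it is about $0.82$.

We can also bound the size of the early market. Fix $y>2\sqrt{\delta v_{\sh}}$ and $b\in(v_{\sep},v_{\sh})$, and put $\kappa=\delta\varepsilon b$. In the limit of Lemma \ref{lem:local}, $A_P\to y/(2r)>y$, and the slack in \eqref{eq:dominance} divided by $\varepsilon$ tends to $y^2/2-\delta(b+v)>0$. Moreover $h_L\to y^2/6$, $\overline h_{\sh}=O(\varepsilon^2)$, and eventually $\underline h_{\sep}=\infty$. Hence \eqref{eq:criterion} holds near the limit. This range of imitation costs, in which the separable economy supports no imitation, spans a factor $\mathcal R$. The factor tends to $n$ as the sizes become equal. With uniform costs, \eqref{eq:v} gives $v_{\sh}\leq\frac58r^2(\sum_kA_k)^2$, so an early market with $A_P$ near $\sum_kA_k$ is large enough.

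\subsection{When the reversal runs the other way}

Sharing makes broad entry more sensitive to the type when type-dependent costs are small. When they are large, broad entry suppresses both types' responses, and the type can matter less. With equal markets we can locate the boundary. Put
\[
 r_{\theta k}=\frac4{9(d+k\gamma_\theta)},\qquad
 \nu_k=(5-8r_{Lk})(r_{Hk}-r_{Lk})(2-r_{Hk}-r_{Lk}).
\]
The two cost bounds below say only that entry harms the incumbent and that \eqref{eq:feasible} can hold.

\begin{theorem}
\label{thm:direction}
Let all $n\geq2$ markets have size $A<c_0$, and let setup costs be uniform with $Z\geq A^2/9$. Suppose $d+\gamma_H>32/45$ and $d+\gamma_L>8/9$, and fix any $\mu$ and $\delta$.
\begin{enumerate}[label=(\roman*)]
\item If $\nu_n\geq\nu_1$, every admissible early market has $\underline h_{\sh}\leq\underline h_{\sep}$ and $\overline h_{\sh}\leq\overline h_{\sep}$, and none gives an opposite reversal. If $\nu_n>\nu_1$, a direct reversal occurs on a nonempty open set of $(A_P,y,c_0)$.
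\item If $\nu_n<\nu_1$, an opposite reversal occurs on a nonempty open set of $(A_P,y,c_0)$. On that set, Theorem \ref{thm:main}(ii) holds with the technologies exchanged.
\item If $n\gamma_H\gamma_L\leq d^2$, then $\nu_n>\nu_1$. If $n\gamma_H\gamma_L>d^2$, then $\nu_n<\nu_1$ once $(d,\gamma_H,\gamma_L)$ is multiplied by a sufficiently large constant.
\end{enumerate}
\end{theorem}

\begin{proof}
Under shared costs, entry into $k$ markets meets investment $r_{\theta k}A$ in each, and $r_{\theta k}<5/8$. The entrant's profit per market strictly increases in $k$, so entry is joint. Assumption \ref{ass:blocks} holds for both technologies, and both are regular by Lemma \ref{lem:regular}. Their blocks are proportional, with $k=n$ under shared costs and $k=1$ under separable costs. Equations \eqref{eq:D}--\eqref{eq:proportional} give $D(p)=pD(1)$ and $W''=-2\eta$, where
\[
 D(1)=\frac{n\ell_Lt}Z=\frac{nA^4\nu_k}{324Z},\qquad
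 \frac\eta{D(1)^2}=\frac{Z(1+2s/t)}{2n\ell_L^2}.
\]
The existence claims in (i) and (ii) follow from Corollary \ref{cor:open} and Propositions \ref{prop:design} and \ref{prop:simple}.

Sharing lowers both investment rates. By \eqref{eq:proportional}, it lowers $s/t$ and raises $\ell_L$, so it always lowers $\eta/D(1)^2$. If $\nu_n\geq\nu_1$, it also weakly lowers $\hat p=\kappa/[\delta D(1)]$. The threshold inequalities are immediate if $\hat p_{\sh}\leq\mu$ or $\hat p_{\sep}\geq1$. Otherwise both beliefs lie in $(\mu,1)$, and \eqref{eq:uniform} reads
\[
 \overline h=\frac{\kappa^2}\delta\,\frac\eta{D(1)^2}\,\frac1{1-\hat p},\qquad
 \underline h=\overline h\Bigl(1-\frac\mu{\hat p}\Bigr)^2.
\]
Both expressions increase in $\eta/D(1)^2$ and in $\hat p$. Whenever separable costs call for publication, shared costs therefore do as well. This proves (i).

For (iii), note that
\[
 \frac{r_{Hn}-r_{Ln}}{r_{H1}-r_{L1}}
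 =1+\frac{(n-1)(d^2-n\gamma_H\gamma_L)}{(d+n\gamma_H)(d+n\gamma_L)}.
\]
The other two factors of $\nu_k$ are strictly larger at $k=n$ than at $k=1$. Scaling the costs leaves the displayed ratio unchanged and sends the ratios of those two factors to one.
\end{proof}

For example, $n=2$, $d=1$, $\gamma_H=3$, and $\gamma_L=7$ give $\nu_2/\nu_1\approx0.66$, so the opposite reversal occurs. By Corollary \ref{cor:open}, both kinds of reversal survive small differences in market size.

\section{Implications and limits}
\label{sec:limits}

The results have three implications for disclosure policy. First, richer instruments need not undo the reversal. In the economies of Theorem \ref{thm:main}, an authority that observes the type and can edit records gains nothing from those powers. Second, a noisy audit can be useful in a regular economy, although an exact audit always lowers surplus there. The graded audit rewards some imitation without exposing every incumbent that abstains. Third, evidence of shared resources does not by itself favor publication. Theorem \ref{thm:direction} shows that the size of the shared cost relative to the local cost matters.

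We retain linear demand, quadratic costs, two types, and a binary early action. Theorem \ref{thm:main} takes market sizes, the distribution, and the prior as given, but it selects response costs and the early market. Theorem \ref{thm:direction} shows that some such restriction is unavoidable. The comparison among all mechanisms is gross of policy costs, and it excludes transfers and any use of the entrant's setup cost before the early action. Proposition \ref{prop:design} also needs curvature: if $W''(\mu)>0$, a slightly informative audit already improves on no disclosure. Finally, we do not solve the unrestricted problem when the available entry scales change with beliefs. Appendix \ref{app:crossing} covers that case for two markets, uniform costs, large early markets, and simple policies.

\appendix
\numberwithin{proposition}{section}

\section{Curvature conditions}
\label{app:regular}

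\begin{proof}[Proof of Lemma \ref{lem:regular}]
In case (i), every block is proportional. By \eqref{eq:proportional}, the ratio $\omega_\theta/\beta_\theta$ increases from $5/8$ to $35/2$ as $r_\theta$ goes from $0$ to $5/8$. Hence $\omega_j(p)/\beta_j(p)-1\in(-3/8,33/2)$. The elasticity bounds give
\[
 \bigl(\omega_j(p)-\beta_j(p)\bigr)f_j'<3f_j.
\]
Since $s_j>t_j$, every bracket in \eqref{eq:W} is positive. Next, $(1-p)t_j=\beta_j(p)-\beta_{Hj}<\beta_j(p)$, so the lower elasticity bound gives $-(1-p)t_jf_j'<2f_j$. Multiplying by $n_j\ell_{Lj}t_j$ and summing gives the second inequality in \eqref{eq:regular}.

In case (ii), $D''=0$. Under independent or joint entry, $s_j>0$ by \eqref{eq:order}, so $W''<0$. Under nested entry, \eqref{eq:order} gives $s_1+s_2>t_1+t_2$. With $u=s_1/t_1$,
\begin{align*}
 -ZW''&=t_1^2+2s_1t_1+t_2^2+2s_2t_2
 >t_1^2+2s_1t_1+3t_2^2-2t_2(s_1-t_1)\\
 &\geq t_1^2+2s_1t_1-\frac{(s_1-t_1)^2}3=\frac{t_1^2}3(2+8u-u^2).
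\end{align*}
The first block is proportional, so $1<u<31/6$. The last expression is therefore positive.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
The expressions in \eqref{eq:response} and \eqref{eq:payoffs} are smooth in $(d,\gamma)$ near $(4/(9r),0)$. At that point, $x_i=rA_i$ for every set and both technologies. Responses are interior and $B(S)=\sum_{k\in S}z_k$, with $Z>z_1>\dots>z_n>0$. The incremental loss in market $k$ is $(5-8r)A_k^2/36>0$. These strict inequalities persist nearby. Shared costs therefore give nested entry, and under either technology the cutoff interval of market $k$ shrinks to $z_k$.

At the same point, $\partial x_i/\partial\gamma$ equals $-\frac94r^2\sum_{k\in S}A_k$ under shared costs and $-\frac94r^2A_i$ under separable costs. Put $Q(S)=(\sum_{i\in S}A_i)^2$ in the first case and $Q(S)=\sum_{i\in S}A_i^2$ in the second. Then \eqref{eq:payoffs} gives
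\[
 \frac{\partial B(S)}{\partial\gamma}=\frac{r^2(1-r)}2Q(S),\qquad
 \frac{\partial\omega(S)}{\partial\gamma}=-\frac{r^2(2+3r)}4Q(S).
\]
Since $Q(S_k)-Q(S_{k-1})=m_k$, the mean value theorem yields
\[
 \frac{t_k}\varepsilon\longrightarrow\frac{r^2(1-r)}2m_k>0,\qquad
 1+\frac{2s_k}{t_k}\longrightarrow\frac{3+2r}{1-r}.
\]
Thus Assumption \ref{ass:blocks} holds near the limit. Substitution in $-\Lambda_\theta'=\sum_k\ell_{\theta k}t_kf_k$ gives \eqref{eq:v}, uniformly in $p$. Equations \eqref{eq:D} and \eqref{eq:W} show that $D''$ and $W''$ are $O(\varepsilon^2)$. As $D'$ is of exact order $\varepsilon$, the second inequality in \eqref{eq:regular} follows. Finally, the $k$th bracket in \eqref{eq:W} converges uniformly to
\[
 \frac{3+2r}{1-r}f(z_k)-\frac{4r^2+32r-3}{8(1-r)^2}\,z_kf'(z_k),
\]
which is positive by \eqref{eq:local}. Hence $W''<0$ near the limit.
\end{proof}

\section{Menus of records}
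\label{app:menus}

Suppose the authority offers a menu of record rules. Each may depend on the type, the message, and the action. After learning $z$, the entrant privately selects one rule and sees its record. This includes asking the entrant to report $z$ and tailoring the record to the report. The first half of the proof follows \citet{kmzl2017}. The second half handles the incumbent's incentive.

\begin{proposition}
\label{prop:menus}
Maintain the hypotheses of Proposition \ref{prop:design}, and suppose the intervals $[\beta_{Hj},\beta_{Lj}]$ are pairwise disjoint. Its conclusions then hold among mechanisms with menus.
\end{proposition}

\begin{proof}
Fix an equilibrium, and let $P_e$ be the posterior generated by rule $e$. At belief $p$, the entrant earns $\sum_jn_j(\beta_j(p)-z)_+$. If $z$ lies outside all the intervals, its entry decision does not depend on $p$. If $z=\beta_j(u)$ with $u\in[0,1]$, only block $j$ is in doubt. The other terms are affine in $p$, so the entrant chooses $e$ to maximize $C_e(u)=\E(u-P_e)_+$.

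The function $C=\sup_eC_e$ is convex on $\mathbb R$. It equals $0$ for $u\leq0$ and $u-\mu$ for $u\geq1$. Its right derivative is therefore the distribution function of a variable $P\in[0,1]$, with $C(u)=\E(u-P)_+$ and $\E P=\mu$. At all but countably many $u$, the function $C$ is differentiable. At such a point, a chosen $C_e$ touches $C$ from below and so has the same value and derivative. The entrant then enters block $j$ with probability $C'(u)$, and it enters that block and faces $H$ with probability $uC'(u)-C(u)$. A public posterior $P$ gives the same probabilities. It thus gives the same joint distribution of type, setup cost, and entered set, and later surplus is $\E W(P)$.

Let $M\leq1-\mu$ be the probability that the incumbent is $L$ and responds. Choose $\sigma$ as a function of $P$, equal to one above a threshold and zero below it, with its value at the threshold set so that $\E[(1-P)\sigma]=M$. Given $z=\beta_j(u)$, the probability that the incumbent is $L$, responds, and avoids entry in block $j$ is, for almost every $u$, at most
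\[
 \min\bigl\{M,\ \E[(1-P)\one\{P>u\}]\bigr\}=\E[(1-P)\sigma\one\{P>u\}].
\]
By abstaining, $L$ still loses at most $\delta\Lambda_L(0)$. Its incentive to respond and \eqref{eq:D} therefore imply
\[
 \kappa M\leq\delta\int_0^1D'(u)\,\E[(1-P)\sigma\one\{P>u\}]\,\dd u
 =\delta\,\E[(1-P)\sigma D(P)].
\]
Thus $(P,\sigma)$ satisfies \eqref{eq:constraints}. It reproduces entry and the low type's response probability, and surplus is bounded by \eqref{eq:objective} as in Lemma \ref{lem:bound}. The proof of Proposition \ref{prop:design} now applies unchanged.
\end{proof}

\section{Entry scales that change with beliefs}
\label{app:crossing}

Let $n=2$, $A_1>A_2$, and $F$ be uniform. Assumption 1 of \citet{kl2025} requires interior responses and
\[
 0<\ell_\theta(S_1)<\ell_\theta(S_2),\qquad
 0<B_L(S_1)-B_H(S_1)<B_L(S_2)-B_H(S_2).
\]
It also requires $B_\theta(S_1)$, $B_\theta(S_2)-B_\theta(S_1)$, and $B_\theta(S_2)/2$ to lie in $(0,Z)$ for both types. By Lemma \ref{lem:regular}, the separable technology is then regular. So is the shared technology if $2B_\theta(S_1)-B_\theta(S_2)$ has the same strict sign for both types. If the signs are opposite, one-market entry is available only at some beliefs, and our Assumption \ref{ass:blocks} fails.

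In every case, their Lemma 3 and Appendix A.2 show that expected losses $\Lambda_\theta$ are continuous, strictly decreasing, and piecewise affine, and that $W$ is continuous and piecewise quadratic. These facts determine the comparison among simple policies when the early market is large.

\begin{proposition}
\label{prop:crossing}
Suppose both technologies satisfy the conditions just stated, $d+\gamma_L>8/9$, and $D_{\sh}(1)\neq D_{\sep}(1)$. Let $I$ be the set of $\kappa$ with $\delta D(\mu)<\kappa<\delta D(1)$ under both technologies, and suppose it is nonempty. For every sufficiently large $y$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
\item $D_{\sh}(1)>D_{\sep}(1)$;
\item for all $\kappa$ in some nonempty open subinterval of $I$ and all $a\geq0$, the unique best simple policy is full publication under shared costs when $0\leq c\leq1$, and no disclosure under separable costs when $c\geq0$.
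\end{enumerate}
\end{proposition}

\begin{proof}
For large $y$, every $\kappa\in I$ is admissible, and $h_L$ is as large as desired uniformly on $I$. If (a) fails, $\overline h_{\sep}$ is bounded on $I$. Then $\Delta_{\sep}>0$ for large $y$, and (b) fails at $c=0$.

Suppose (a) holds, and consider shared costs. On $I$, the belief $\hat p$ lies between $\mu$ and some $\bar p<1$. Lemma \ref{lem:equilibrium} and formula \eqref{eq:gain} do not require regularity. Index the rates $\tau\geq\kappa/[\delta D(1)]$ by the response belief $p\in[\hat p,1]$. Their net gain is
\[
 \mu h_L\frac{1-p}p+\frac\kappa{\delta D(p)}\,[\delta J(p)-c].
\]
The second term is bounded and Lipschitz on $[\mu,1]$, uniformly over $\kappa\in I$ and $c\in[0,1]$, and it does not depend on $y$. The first has derivative at most $-\mu h_L$. For large $y$, the sum strictly decreases in $p$, and its value at $\hat p\leq\bar p$ exceeds $\delta|J(1)|$. An audit or a lower publication rate gains at most $\delta|J(1)|$. Full publication is therefore uniquely best throughout $I$.

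Under separable costs, $\underline h_{\sep}\to\infty$ as $\kappa$ rises to $\sup I=\delta D_{\sep}(1)$. Propositions \ref{prop:design} and \ref{prop:simple} make no disclosure uniquely best on an interval ending at that point.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Boleslavsky and Kim(2018)]{bk2018}
Boleslavsky, R., and K. Kim (2018). Bayesian persuasion and moral hazard. Working paper.

\bibitem[Dilm\'e and Kolb(2026)]{dk2026}
Dilm\'e, F., and A. Kolb (2026). Entry deterrence with public signals: Revisiting the chain-store paradox. arXiv:2611.26452.

\bibitem[Doval and Smolin(2024)]{ds2024}
Doval, L., and A. Smolin (2024). Persuasion and welfare. \emph{Journal of Political Economy} 132. arXiv:2109.03061.

\bibitem[Hwang and Kirby(2000)]{hk2000}
Hwang, Y., and A. J. Kirby (2000). Competitive effects of disclosure in a strategic entry model. \emph{Review of Accounting Studies} 5, 57--85.

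\bibitem[Kamenica and Gentzkow(2011)]{kg2011}
Kamenica, E., and M. Gentzkow (2011). Bayesian persuasion. \emph{American Economic Review} 101, 2590--2615.

\bibitem[Khachatryan and Lukyanov(2025)]{kl2025}
Khachatryan, R., and G. Lukyanov (2025). Reputation, disclosure, and the scope of entry. arXiv:2510.21759.

\bibitem[Kolotilin et~al.(2017)]{kmzl2017}
Kolotilin, A., T. Mylovanov, A. Zapechelnyuk, and M. Li (2017). Persuasion of a privately informed receiver. \emph{Econometrica} 85, 1949--1964.

\bibitem[Kreps and Wilson(1982)]{kw1982}
Kreps, D. M., and R. Wilson (1982). Reputation and imperfect information. \emph{Journal of Economic Theory} 27, 253--279.

\bibitem[Mankiw and Whinston(1986)]{mw1986}
Mankiw, N. G., and M. D. Whinston (1986). Free entry and social inefficiency. \emph{RAND Journal of Economics} 17, 48--58.

\bibitem[Milgrom and Roberts(1982)]{mr1982}
Milgrom, P., and J. Roberts (1982). Predation, reputation, and entry deterrence. \emph{Journal of Economic Theory} 27, 280--312.

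\bibitem[Saeedi and Shourideh(2026)]{ss2026}
Saeedi, M., and A. Shourideh (2026). Optimal rating design under moral hazard. arXiv:2008.09529.

\end{thebibliography}
\end{document}
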